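\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\def\dd{\mathrm{d}}
\def\E{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Equilibrium in the decarbonization mean-field game:\\ a social planner approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Lavigne and Tankov for their mean-field game of decarbonization, under the standing assumptions of their model. Instead of minimizing an entropic potential over stochastic discount factors, we let a planner with exponential utility choose the emissions. A minimizing sequence for the planner is Cauchy in $L^2$, and the marginal utility at its limit is the equilibrium discount factor. One identity then shows that the equilibrium is unique and minimizes the potential. No compactness argument is needed. The original theorem assumes that the value of the firm's problem is finite for the constant discount factor. We only need it to be finite for some strictly positive discount factor, a condition which is also necessary for a strictly positive equilibrium to exist.
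\end{abstract}

\section{Introduction}

Investors can influence carbon emissions through the prices they are willing to pay for shares. Lavigne and Tankov \citep{LT} model this mechanism as a mean-field game with common noise. A continuum of firms choose their emissions so as to maximize their share price net of a penalty, while a regular and a green investor, both with exponential utility, hold the market. An equilibrium is a stochastic discount factor which clears the market when the firms respond optimally to it. The main theorem of \citep{LT} states that, under an integrability condition, there is exactly one equilibrium, that it is strictly positive, and that it minimizes a convex potential $G$.

The proof in \citep{LT} minimizes $G$ directly and takes six lemmas. It establishes weak lower semicontinuity in $L^1$, derives entropy bounds, and obtains a minimizer from the theorems of de la Vall\'ee Poussin, Dunford--Pettis and Eberlein--\v{S}mulian. It then shows by a perturbation that the minimizer does not vanish, and differentiates $G$ to recover the equilibrium equation. These steps are needed because the unknown is a density in $L^1$, and the entropy is singular at zero.

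Here we take the emission schedule as the unknown. We introduce a planner who maximizes the expected exponential utility of the aggregate firm value net of the penalty. This has three advantages.
\begin{itemize}
\item The penalty is strongly convex on an $L^2$ space, so a minimizing sequence converges, as in the proof of the projection theorem.
\item The candidate discount factor is the planner's marginal utility. It is strictly positive and clears the market by construction.
\item The planner's first order condition says precisely that the firms behave optimally. Only an exponential function of one real variable has to be differentiated.
\end{itemize}
The resulting proof consists of two short lemmas and a verification. Besides elementary convexity, it uses the completeness of $L^2$ and the basic theorems of integration. It relies on no result of \citep{LT}.

Section \ref{sec:model} recalls the model and its assumptions. Section \ref{sec:main} states and proves the theorem. Section \ref{sec:comments} discusses its hypothesis and two consequences, and Section \ref{sec:conclusion} concludes. The convergence rate of the numerical scheme and the $n$-firm approximation are separate results of \citep{LT}, which we do not revisit.

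\paragraph{Related literature}
The model, the potential $G$ and the formula for the firm's best response are due to \citep{LT}, which is the closest earlier work. Its proof is the only one of this theorem that we know of.

The principles we use are classical. Obtaining a competitive equilibrium from a welfare problem goes back to Negishi \citep{Negishi} and, for an industry under uncertainty, to Lucas and Prescott \citep{LP}. The aggregation of exponential utilities with different beliefs is due to Wilson \citep{Wilson}. In mean-field games, the link between equilibria and control problems appears in Lasry and Lions \citep{LL}. H\"ofer and Soner \citep{HS} prove a general version with common noise, under Lipschitz and growth conditions. Our verification identity is the one behind the Donsker--Varadhan formula \citep{DE} and the duality between exponential utility and entropy \citep{six}. The inequality it yields is of the type introduced by Csisz\'ar \citep{Csiszar}.

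Two recent papers use planners in neighboring settings. Grbac, Pavarana, Schmidt and Tankov \citep{GPST} construct equilibria of a carbon pricing game with defaults from a minimax problem. Delarue and Lavigne \citep{DL} study a planner facing an adversary who pays an entropic cost, using Sion's theorem and assuming a bounded initial condition and bounded drift coefficients. Our contribution is to identify the planner's problem for the game of \citep{LT}, and to show that it can be solved by elementary means with no such bounds.

\section{The mean-field game}
\label{sec:model}

This section describes the data, the firms and the equilibrium equation. All the assumptions made here are those of \citep{LT}.

\paragraph{Stochastic context and notations}
Fix $T>0$. The space $(\Omega,\mathcal F,\mathbb P)$ carries an initial random variable, an idiosyncratic Brownian motion $B$ and a common Brownian motion $B^0$, all independent. They generate the completed filtration $\mathbb F=(\mathcal F_t)$, and $B^0$ alone generates the completed filtration $\mathbb F^0=(\mathcal F^0_t)$. We write $L^1_+(\mathcal F^0_T)$ for the nonnegative integrable $\mathcal F^0_T$-measurable variables, and set
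\[
\mathcal D\coloneqq\{\xi\in L^1_+(\mathcal F^0_T):\ \E[\xi]=1\}.
\]
Expectations and conditional expectations of nonnegative variables may be infinite. We use the conventions $0\cdot\infty=0$ and $0\ln 0=0$. Since $x\ln(x/y)\ge x-y$ for $x\ge0$ and $y>0$, with equality only at $x=y$, all $\xi,\eta\in\mathcal D$ with $\eta>0$ satisfy
\begin{equation}\label{eq:gibbs}
\E[\xi\ln(\xi/\eta)]\ge0,\quad\text{with equality only if }\xi=\eta\text{ a.s.}
\end{equation}

\subsection{The firms}

We are given an initial value $V\in L^2(\mathcal F_0)$ with $V>0$, and $\mathbb F$-progressive processes $\mu$, $\sigma$, $\sigma^0$, $e\ge0$ and $\alpha>0$, such that $\int_0^T(|\mu_t|+|\sigma_t|^2+|\sigma^0_t|^2+e_t^2)\,\dd t$ is a.s.\ finite. Let $\mathcal E$ be the strictly positive solution of
\[
\dd\mathcal E_t=\mathcal E_t(\mu_t\,\dd t+\sigma_t\,\dd B_t+\sigma^0_t\,\dd B^0_t),\qquad \mathcal E_0=1,
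\]
and let $\mathcal E_{t,T}\coloneqq\mathcal E_T/\mathcal E_t$. A firm with progressive emission schedule $\psi$ has terminal value and expected penalty
\[
V^\psi_T\coloneqq V\mathcal E_T+\int_0^Te_t\mathcal E_{t,T}\psi_t\,\dd t,
\qquad
C(\psi)\coloneqq\E\left[\int_0^T\alpha_tc(\psi_t)\,\dd t\right].
\]
Given a discount factor $\xi\in\mathcal D$, it maximizes $J[\xi](\psi)\coloneqq\E[\xi V^\psi_T]-C(\psi)$.

The cost $c$ is even, differentiable, strictly convex and superlinear, with $c(0)=0$. Its conjugate $c^*(a)=\sup_x\{xa-c(x)\}$ is strongly convex with bounded second derivative, that is,
\begin{equation}\label{eq:cost}
0<m\le(c^*)''\le M<+\infty .
\end{equation}
The supremum defining $c^*(a)$ is attained only at $I(a)\coloneqq(c^*)'(a)=(c')^{-1}(a)$. We have $I(0)=c^*(0)=0$, and we put $I(\infty)=c^*(\infty)=\infty$.

For $\xi\in L^1_+(\mathcal F^0_T)$, define the $[0,+\infty]$-valued processes
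\[
(A\xi)_t\coloneqq\frac{e_t}{\alpha_t}\,\E[\xi\mathcal E_{t,T}|\mathcal F_t],\qquad \psi^\xi\coloneqq I(A\xi).
\]
They are progressive if we take $\mathcal E_t^{-1}\sup_n\E[(\xi\mathcal E_T)\wedge n|\mathcal F_t]$, with right-continuous martingales, as our version of the conditional expectation. We also set
\[
L(\xi)\coloneqq\gamma\,\E\left[\xi V\mathcal E_T+\int_0^T\alpha_tc^*((A\xi)_t)\,\dd t\right]\in[0,+\infty],
\]
where $\gamma>0$ is the aggregate risk aversion of the investors, denoted by $\gamma^*$ in \citep{LT}.

\subsection{The equilibrium problem}

The investors enter through $\gamma$, the weight $\rho\in(0,1)$ of the green investor, and the density $Z\in\mathcal D$ of her beliefs, with $Z>0$ a.s. Note that $\E[Z^\rho]\le1$ by Jensen's inequality. The admissible discount factors form the set
\[
\Xi\coloneqq\{\xi\in\mathcal D:\ \E[\xi\ln\xi]<+\infty,\ \ \E[\xi\ln(\xi/Z)]<+\infty,\ \ L(\xi)<+\infty\}.
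\]
The equilibrium problem of \citep{LT} is to find $\xi\in\Xi$ such that
\begin{equation}\tag{FP}\label{FP}
\xi=\frac{Z^\rho\exp\big(-\gamma\,\E[V^{\psi^\xi}_T|\mathcal F^0_T]\big)}{\E\Big[Z^\rho\exp\big(-\gamma\,\E[V^{\psi^\xi}_T|\mathcal F^0_T]\big)\Big]}.
\end{equation}
This is the market clearing condition when every firm emits $\psi^\xi$.

\section{Existence and uniqueness of the equilibrium}
\label{sec:main}

We first define the potential and state the theorem. The proof occupies Section \ref{sec:proof}.

\paragraph{Additional notations}
For $\xi\in L^1_+(\mathcal F^0_T)$, let
\[
H(\xi)\coloneqq\E[\xi\ln(\xi/Z^\rho)-\xi],\qquad
G(\xi)\coloneqq\begin{cases}H(\xi)+L(\xi)&\text{if }\xi\in\mathcal D,\\ +\infty&\text{otherwise.}\end{cases}
\]
The integrand of $H$ is at least $-Z^\rho$, so both functionals are well defined.

\paragraph{Main result}
The following statement contains \citep[Theorem 1]{LT}, whose hypothesis is $L(\mathds 1)<+\infty$, as the case $\zeta=\mathds 1$.

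\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:model}, assume that $L(\zeta)<+\infty$ for some $\zeta\in L^1_+(\mathcal F^0_T)$ with $\zeta>0$ a.s. Then \eqref{FP} has exactly one solution $\bar\xi\in\Xi$. It is a.s.\ strictly positive, and it is the unique minimizer of $G$ on $L^1_+(\mathcal F^0_T)$. More precisely, $G(\bar\xi)$ is finite and
\begin{equation}\label{eq:gap}
G(\xi)\ge G(\bar\xi)+\E[\xi\ln(\xi/\bar\xi)]\qquad\text{for all }\xi\in\mathcal D.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

After fixing notation, we solve the firm's problem (Lemma \ref{lem:firm}) and the planner's problem (Lemma \ref{lem:planner}). We then check that the planner's marginal utility solves \eqref{FP}, and that every solution satisfies \eqref{eq:gap}.

Let $\nu$ be the measure $\alpha_t\,\dd t\,\dd\mathbb P$ on the progressive $\sigma$-field. It has the same null sets as $\dd t\,\dd\mathbb P$. Let $\mathcal K$ be the closed convex cone of nonnegative elements of $L^2(\nu)$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. By Tonelli's theorem and conditioning on $\mathcal F_t$, for $\xi\in\mathcal D$ and $\psi\in\mathcal K$,
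\begin{equation}\label{eq:tonelli}
\E\left[\xi\int_0^Te_t\mathcal E_{t,T}\psi_t\,\dd t\right]=\int\psi\,A\xi\,\dd\nu .
\end{equation}

By \eqref{eq:cost}, the slopes of $c'=I^{-1}$ lie in $[1/M,1/m]$, and $c'(0)=0$. Hence $|c(x)-c(y)|\le(x+y)|x-y|/m$ for $x,y\ge0$, so that $C$ is finite and continuous on $\mathcal K$. Define the net wealth of the economy by
\[
W^\psi\coloneqq\E[V^\psi_T|\mathcal F^0_T]-C(\psi)\ \ge\ -C(\psi),\qquad\psi\in\mathcal K.
\]
Then $J[\xi](\psi)=\E[\xi W^\psi]$ for $\xi\in\mathcal D$. Since $V^\psi_T$ is affine in $\psi$ and $c(x)-x^2/(2M)$ is convex, for $\psi,\phi\in\mathcal K$ and $s\in[0,1]$ we have
\begin{equation}\label{eq:concave}
W^{(1-s)\psi+s\phi}\ge(1-s)W^\psi+sW^\phi+\frac{s(1-s)}{2M}\|\psi-\phi\|^2\quad\text{a.s.}
\end{equation}

Also by \eqref{eq:cost}, $ma^2/2\le c^*(a)\le Ma^2/2$. Thus $L(\xi)$ is finite if and only if $\E[\xi V\mathcal E_T]<+\infty$ and $A\xi\in\mathcal K$. This property passes from $\zeta$ to $\kappa(\zeta\wedge Z^\rho)$ for every constant $\kappa>0$. Choosing $\kappa$ to normalize the mean, we may therefore assume that
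\[
\zeta\in\mathcal D,\qquad 0<\zeta\le\kappa Z^\rho,\qquad L(\zeta)<+\infty .
\]

\begin{lemma}\label{lem:firm}
For every $\xi\in\mathcal D$, we have $\gamma\sup_{\psi\in\mathcal K}J[\xi](\psi)=L(\xi)$. If this value is finite, then $\psi^\xi$ belongs to $\mathcal K$ and is the only maximizer.
\end{lemma}

\begin{proof}
By \eqref{eq:tonelli},
\begin{equation}\label{eq:J}
J[\xi](\psi)=\E[\xi V\mathcal E_T]+\int\big(\psi\,A\xi-c(\psi)\big)\,\dd\nu .
\end{equation}
The integrand is at most $c^*(A\xi)$, so $\gamma J[\xi](\psi)\le L(\xi)$.

For the reverse inequality, take $\psi^n\coloneqq\psi^\xi\wedge nA\zeta\in\mathcal K$. As $A\zeta>0$ on $\{e>0\}$ and $\psi^\xi=0$ on $\{e=0\}$, we have $\psi^n\uparrow\psi^\xi$. The function $x\mapsto xa-c(x)$ increases from $0$ to $c^*(a)$ on $[0,I(a)]$. The integrands in \eqref{eq:J} for $\psi^n$ are therefore nonnegative and increase to $c^*(A\xi)$; where $A\xi=\infty$, they are all infinite. Monotone convergence gives $\gamma J[\xi](\psi^n)\to L(\xi)$.

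If $L(\xi)$ is finite, then $\psi^\xi\le MA\xi$ is in $\mathcal K$. Moreover, $\gamma J[\xi](\psi)=L(\xi)$ holds exactly when $\psi\,A\xi-c(\psi)=c^*(A\xi)$ $\nu$-a.e., that is, when $\psi=\psi^\xi$.
\end{proof}

In particular $\gamma\E[\zeta W^\psi]\le L(\zeta)$, so $W^\psi$ is a.s.\ finite for every $\psi\in\mathcal K$. We can thus define the planner's criterion and the normalized marginal utility,
\[
U(\psi)\coloneqq\E\big[Z^\rho e^{-\gamma W^\psi}\big]\in\big(0,e^{\gamma C(\psi)}\big],
\qquad
\xi^\psi\coloneqq\frac{Z^\rho e^{-\gamma W^\psi}}{U(\psi)}\in\mathcal D .
\]
Note that $\xi^\psi>0$ a.s., and that the constant $C(\psi)$ cancels from this ratio. For $\xi\in\mathcal D$ with $L(\xi)<+\infty$, equation \eqref{FP} therefore says that $\xi=\xi^\psi$ with $\psi=\psi^\xi$.

\begin{lemma}\label{lem:planner}
The criterion $U$ attains its minimum on $\mathcal K$.
\end{lemma}

\begin{proof}
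The infimum $u$ of $U$ is strictly positive. Indeed, by Jensen's inequality and Lemma \ref{lem:firm},
\[
\kappa U(\psi)\ge\E\big[\zeta e^{-\gamma W^\psi}\big]\ge e^{-\gamma\E[\zeta W^\psi]}\ge e^{-L(\zeta)} .
\]
By \eqref{eq:concave} with $s=1/2$ and the convexity of the exponential,
\[
u\le U\Big(\frac{\psi+\phi}2\Big)\le e^{-\gamma\|\psi-\phi\|^2/(8M)}\,\frac{U(\psi)+U(\phi)}2 .
\]
A minimizing sequence $(\psi^n)$ is therefore Cauchy, and has a limit $\bar\psi\in\mathcal K$. By \eqref{eq:tonelli} and the Cauchy--Schwarz inequality,
\[
\E\big[\zeta\,|W^{\psi^n}-W^{\bar\psi}|\big]\le\|A\zeta\|\,\|\psi^n-\bar\psi\|+|C(\psi^n)-C(\bar\psi)|\longrightarrow0 .
\]
Since $\zeta>0$, we have $W^{\psi^n}\to W^{\bar\psi}$ a.s.\ along a subsequence. Fatou's lemma gives $U(\bar\psi)\le u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1: The planner's optimum gives a fixed point.}
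Let $\bar\psi$ minimize $U$, and let $\bar\xi\coloneqq\xi^{\bar\psi}$. The function $w\mapsto we^{-\gamma w}$ is bounded on $[-C(\bar\psi),+\infty)$, so $J[\bar\xi](\bar\psi)=\E[\bar\xi W^{\bar\psi}]$ is finite.

Fix $\phi\in\mathcal K$ and put $\Delta\coloneqq W^\phi-W^{\bar\psi}$. For $s\in(0,1]$, minimality and \eqref{eq:concave} give
\[
1\le\frac{U((1-s)\bar\psi+s\phi)}{U(\bar\psi)}\le\E\big[\bar\xi e^{-\gamma s\Delta}\big],
\qquad\text{hence}\qquad
\E\left[\bar\xi\,\frac{1-e^{-\gamma s\Delta}}{s}\right]\le0 .
\]
As $s\downarrow0$, the last integrand increases to $\gamma\bar\xi\Delta$. It is integrable for $s=1$, because $\E[\bar\xi e^{-\gamma\Delta}]=U(\phi)/U(\bar\psi)$. By monotone convergence $\E[\bar\xi\Delta]\le0$, that is,
\[
J[\bar\xi](\phi)\le J[\bar\xi](\bar\psi)<+\infty\qquad\text{for all }\phi\in\mathcal K .
\]
Lemma \ref{lem:firm} now shows that $L(\bar\xi)<+\infty$ and $\bar\psi=\psi^{\bar\xi}$. Thus $\bar\xi$ satisfies \eqref{FP}.

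\smallskip
\noindent\textit{Step 2: Every fixed point satisfies \eqref{eq:gap}.}
Let now $\bar\xi\in\mathcal D$ be any solution of \eqref{FP} with $L(\bar\xi)<+\infty$, and let $\bar\psi\coloneqq\psi^{\bar\xi}\in\mathcal K$. Then $\bar\xi=\xi^{\bar\psi}>0$. Taking logarithms, we find for every $\xi\in\mathcal D$ that
\[
\big(\xi\ln(\xi/Z^\rho)-\xi\big)+\gamma\,\xi W^{\bar\psi}=\xi\ln(\xi/\bar\xi)-\big(1+\ln U(\bar\psi)\big)\xi .
\]
Each term has an integrable negative part, so we may take expectations:
\[
H(\xi)+\gamma J[\xi](\bar\psi)=\E[\xi\ln(\xi/\bar\xi)]-1-\ln U(\bar\psi).
\]
By Lemma \ref{lem:firm}, the left-hand side is at most $G(\xi)$, with equality for $\xi=\bar\xi$. Hence $G(\bar\xi)=-1-\ln U(\bar\psi)$ is finite, and \eqref{eq:gap} holds.

\smallskip
\noindent\textit{Step 3: Conclusion.}
By \eqref{eq:gibbs} and \eqref{eq:gap}, a solution as in Step 2 is the unique minimizer of $G$. There is thus at most one, and in particular at most one in $\Xi$. Finally, the solution $\bar\xi$ of Step 1 does belong to $\Xi$, since
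\[
(1-\rho)\,\E[\bar\xi\ln\bar\xi]+\rho\,\E[\bar\xi\ln(\bar\xi/Z)]=H(\bar\xi)+1\le G(\bar\xi)+1<+\infty
\]
and both expectations are nonnegative by \eqref{eq:gibbs}.
\end{proof}

\section{Examples and comments}
\label{sec:comments}

Nothing in this section is needed for the proof above.

\paragraph{The integrability condition}
The hypothesis of Theorem \ref{thm:main} is necessary for its conclusion, since a strictly positive solution in $\Xi$ can serve as $\zeta$. It is also strictly weaker than $L(\mathds 1)<+\infty$. Take $V=e=\alpha=1$, $\sigma=\sigma^0=0$ and $\mu_t=|B^0_t|^4$. By Jensen's inequality,
\[
\mathcal E_T\ge\exp\bigg(T^{-3}\Big|\int_0^TB^0_t\,\dd t\Big|^4\bigg).
\]
The integral is a nondegenerate Gaussian, so $\E[\mathcal E_T]=+\infty$ and $L(\mathds 1)=+\infty$. On the other hand, $\zeta=1/\mathcal E_T\le1$ gives $(A\zeta)_t=1/\mathcal E_t\le1$, and hence $L(\zeta)\le\gamma(1+Tc^*(1))$.

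\paragraph{The beliefs of the green investor}
The proof in \citep{LT} works on the sublevel set $\{G\le G(\mathds 1)\}$. Since $G(\mathds 1)=L(\mathds 1)-1-\rho\,\E[\ln Z]$, it tacitly uses $\E[\ln Z]>-\infty$, which is not among the hypotheses of the theorem. Replacing $\zeta$ by a multiple of $\zeta\wedge Z^\rho$, as we did, avoids this condition.

\paragraph{Emissions of either sign}
In \citep{LT} the firm may choose any $\psi$ with $C(\psi)<+\infty$, that is, any $\psi\in L^2(\nu)$. Our restriction to $\mathcal K$ loses nothing. For $\xi\in\Xi$ we have $A\xi\in L^2(\nu)$, so \eqref{eq:J} extends to all of $L^2(\nu)$ by Fubini's theorem, and $\psi^\xi$ remains the only maximizer. Under the hypothesis of Theorem \ref{thm:main}, the game therefore has a unique equilibrium, made of $\bar\xi$, the schedule $\psi^{\bar\xi}$, and the conditional law of $V_T^{\psi^{\bar\xi}}$ given $\mathcal F^0_T$.

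\paragraph{Minimizing sequences}
Pinsker's inequality \citep[Lemma 2.5]{Tsybakov} states that $(\E|\xi-\eta|)^2\le2\,\E[\xi\ln(\xi/\eta)]$ for $\xi,\eta\in\mathcal D$ with $\eta>0$. Under the hypothesis of Theorem \ref{thm:main}, inequality \eqref{eq:gap} thus gives
\[
\big(\E|\xi-\bar\xi|\big)^2\le2\big(G(\xi)-G(\bar\xi)\big),\qquad\xi\in\mathcal D .
\]
Every minimizing sequence for $G$ therefore converges to $\bar\xi$ strongly in $L^1$. Weak convergence was observed in \citep{LT}.

\section{Conclusion}
\label{sec:conclusion}

The equilibrium discount factor of the decarbonization game is the marginal utility of a planner who chooses the emissions. The planner's problem is solved by the completeness of $L^2$, and the potential $G$ is only used afterwards, to verify uniqueness. The lower bound in \eqref{eq:cost} serves to make the penalty continuous on $L^2(\nu)$ and to place $A\zeta$ in that space, while the upper bound makes the penalty strongly convex. Costs which are not of quadratic growth would call for a different space of controls, and are not covered here.

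\end{document}
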